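\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\usepackage[utf8]{inputenc}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\hg}{\widehat{\gamma}_n}

\begin{document}

\title[Consistency in the first-order GLARMA model]{A short proof of consistency in the first-order Poisson GLARMA model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the consistency theorem of Gomtsyan, L\'evy-Leduc, Ouadah and Sansonnet for the moving average coefficient of a Poisson GLARMA model. We first observe that a zero count resets the likelihood recursion for all values of the parameter at once, and thus cuts the series into independent and identically distributed blocks. Then, we conclude with the strong law of large numbers and Fatou's lemma. No ergodic theory, equicontinuity or uniform convergence is involved. The argument yields almost sure convergence from any initial distribution.
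\end{abstract}

\section{Introduction}

Counts recorded over time, such as daily hospital admissions, are often described by observation-driven models in the sense of \cite{cox}, where the conditional mean is computed recursively from the past observations. A survey can be found in \cite{handbook}. The Generalized Linear Autoregressive Moving Average (GLARMA) models form one such family. The ergodicity of the Poisson GLARMA model was studied in \cite{dds03} and its likelihood in \cite{dds05}.

Gomtsyan, L\'evy-Leduc, Ouadah and Sansonnet \cite{glos} designed a variable selection method for these models. Their main theorem, which also appears in \cite{glosb}, states that the estimator of the moving average coefficient is consistent when there is one lag, no covariate and a known intercept. Their argument goes through Doeblin's condition, uniform ergodicity, the ergodic theorem and stochastic equicontinuity, and aims at the uniform convergence of the normalized log-likelihood. We show in the Appendix that this uniform convergence fails for some of the parameter sets allowed by their theorem. The theorem itself is true.

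General consistency results for observation-driven models are also available. Those of \cite{bgkw} rest on a contraction condition for the recursion. Theorem 21 of \cite{ddm} needs neither contraction nor uniform convergence, and exploits, as we shall, the fact that discrete likelihoods are bounded from above. To apply it, one must provide a stationary ergodic version of the process and a version of the recursion started in the infinite past, and then identify the maximizers of the limit criterion. The proof below needs neither of these two constructions.

We now describe the model. The intercept $\beta\in\mathbb{R}$ is known and $\gs\in\mathbb{R}$ is to be estimated; they are denoted by $\beta_0^\star$ and $\gamma_1^\star$ in \cite{glos}. Let $(Y_t)_{t\geq1}$ be adapted to a filtration $(\mathcal{F}_t)_{t\geq0}$ and let $W_1^\star$ be a real $\mathcal{F}_0$-measurable random variable. We assume that, for $t\geq1$,
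\begin{equation}\label{eq:model}
Y_t\,|\,\mathcal{F}_{t-1}\sim\mathcal{P}\big(e^{W_t^\star}\big),
\qquad W_{t+1}^\star=f_{\gs}(W_t^\star,Y_t),
\end{equation}
where $\mathcal{P}(\mu)$ is the Poisson law of mean $\mu$ and
\begin{equation*}
f_\gamma(w,y)=\beta+\gamma\,(ye^{-w}-1).
\end{equation*}
The law of $W_1^\star$ is arbitrary. This covers both the stationary start and the start $W_1^\star=\beta$.

Our goal is to derive consistency directly from the identity
\begin{equation}\label{eq:reset}
f_\gamma(w,0)=\beta-\gamma\quad\text{for all $w$ and all $\gamma$.}
\end{equation}
The ingredients have classical sources. At $\gamma=\gs$, this identity underlies the Doeblin condition of \cite{dds03} and the aperiodicity argument of \cite{glos}, and our Lemma \ref{lem:zero} is a variant of that Doeblin bound. Cutting a Markov chain at its visits to one state goes back to Doeblin, see \cite[Chapter 17]{mt}. Proving consistency through one-sided bounds is the method of Wald \cite{wald} and Pfanzagl \cite{pfanzagl}, and the case of independent observations in a countable set was treated by Rao \cite{rao}. Our contribution is to use \eqref{eq:reset} for all $\gamma$ simultaneously, which reduces the GLARMA problem to that case.

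In Section \ref{sec:stat}, we define the estimator, introduce the blocks and state the results. The proofs are in Section \ref{sec:proofs}. They rely only on Markov's inequality, Fatou's lemma and the strong law of large numbers for independent and identically distributed (i.i.d.) variables. The Appendix contains two complements, on which the proofs do not depend.

\section{Statistical inference}\label{sec:stat}

\subsection{The estimator}

As in \cite{glos}, the estimator $\hg$ maximizes over a compact set $\Gamma\subset\mathbb{R}$ the criterion
\begin{equation*}
L_n(\gamma)=\sum_{t=1}^n\big(Y_tW_t(\gamma)-e^{W_t(\gamma)}\big),
\end{equation*}
where $W_1(\gamma)=\beta$ and $W_{t+1}(\gamma)=f_\gamma(W_t(\gamma),Y_t)$. A maximizer exists since $L_n$ is continuous, and ties may be broken by any rule.

It is convenient to work with nonnegative terms. For an integer $y\geq0$ and $w\in\mathbb{R}$, the Poisson probability and half the Poisson deviance are
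\begin{equation*}
h(y,w)=\frac{\exp(yw-e^w)}{y!},\qquad d(y,w)=(y\log y-y)-(yw-e^w),
\end{equation*}
with $0\log0=0$. Writing $\mu=e^w$, we have
\begin{equation}\label{eq:dev}
0\leq d(y,w)\leq\frac{(y-\mu)^2}{\mu}.
\end{equation}
Indeed, $d(0,w)=\mu$, and for $y\geq1$ it suffices to insert $1-\mu/y\leq\log(y/\mu)\leq y/\mu-1$ into $d(y,w)=y\log(y/\mu)-y+\mu$. Maximizing $L_n$ amounts to minimizing
\begin{equation*}
\Delta_n(\gamma)=\sum_{t=1}^n d(Y_t,W_t(\gamma)),
\end{equation*}
since $L_n(\gamma)+\Delta_n(\gamma)$ does not depend on $\gamma$.

\subsection{Cutting the series at its zeros}

A \emph{block} is a finite sequence $b=(y_1,\dots,y_m)$ of integers, $m\geq1$, with $y_1,\dots,y_{m-1}\geq1$ and $y_m=0$. The set $\mathcal{B}$ of blocks is countable. Given $b\in\mathcal{B}$ and $\gamma\in\mathbb{R}$, let $w_1=\beta-\gamma$ and $w_{j+1}=f_\gamma(w_j,y_j)$, and define
\begin{equation*}
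p_\gamma(b)=\prod_{j=1}^m h(y_j,w_j)>0,\qquad D_\gamma(b)=\sum_{j=1}^m d(y_j,w_j)\geq0.
\end{equation*}
For each $b$, the function $\gamma\mapsto D_\gamma(b)$ is continuous, and $D_\gamma(b)+\log p_\gamma(b)$ does not depend on $\gamma$. We set
\begin{equation*}
\mathcal{D}(\gamma)=\sum_{b\in\mathcal{B}}p_{\gs}(b)\,D_\gamma(b)\in[0,\infty].
\end{equation*}

Let $\tau_0<\tau_1<\cdots$ be the times $t\geq1$ at which $Y_t=0$, and let $B_i=(Y_{\tau_{i-1}+1},\dots,Y_{\tau_i})$ for $i\geq1$. By \eqref{eq:reset}, $W_{\tau_i+1}(\gamma)=\beta-\gamma$ for every $i\geq0$. Hence, for all $\gamma$ and all $k$ such that $\tau_k<\infty$,
\begin{equation}\label{eq:split}
\Delta_{\tau_k}(\gamma)=\Delta_{\tau_0}(\gamma)+\sum_{i=1}^kD_\gamma(B_i).
\end{equation}

\subsection{Consistency results}

\begin{theo}\label{theo:main}
Let $(Y_t)$ follow Model \eqref{eq:model}, with any law for $W_1^\star$, and let $\Gamma$ be a compact subset of $\mathbb{R}$ containing $\gs$. Then $\hg\to\gs$ almost surely as $n\to\infty$.
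\end{theo}

Theorem 1 of \cite{glos} asserts convergence in probability under the further assumptions that $0\notin\Gamma$ and that $W_1^\star$ has the stationary law. It is therefore contained in Theorem \ref{theo:main}. We obtain Theorem \ref{theo:main} from three propositions, which hold under its assumptions.

\begin{prop}\label{prop:iid}
For every $\gamma\in\mathbb{R}$, $p_\gamma$ is a probability on $\mathcal{B}$. The $\tau_k$ are almost surely finite, the blocks $B_1,B_2,\dots$ are i.i.d.\ with law $p_{\gs}$, and $\mathcal{D}(\gs)<\infty$.
\end{prop}

\begin{prop}\label{prop:ident}
For every real $\gamma\neq\gs$, we have $\mathcal{D}(\gamma)>\mathcal{D}(\gs)$.
\end{prop}

\begin{prop}\label{prop:limit}
Almost surely, every limit point $\gamma\in\mathbb{R}$ of $(\hg)$ satisfies $\mathcal{D}(\gamma)\leq\mathcal{D}(\gs)$.
\end{prop}

By Propositions \ref{prop:ident} and \ref{prop:limit}, the bounded sequence $(\hg)$ almost surely has no limit point other than $\gs$, which proves Theorem \ref{theo:main}.

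\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:iid}}

We start with a bound on the waiting time for a zero.

\begin{lemma}\label{lem:zero}
In Model \eqref{eq:model}, for any $\gs\in\mathbb{R}$ and any law of $W_1^\star$,
\begin{equation*}
\EE\Big[\sum_{t=1}^{\tau_0}d(Y_t,W_t^\star)\Big]\leq\EE[\tau_0]<\infty.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:zero}]
The variable $U_t=Y_te^{-W_t^\star}$ is nonnegative and $\EE[U_t|\mathcal{F}_{t-1}]=1$, so Markov's inequality gives $\PP(U_t\leq2|\mathcal{F}_{t-1})\geq1/2$. When $U_t\leq2$, we have $W_{t+1}^\star=\beta+\gs(U_t-1)\leq\beta+|\gs|$. Therefore,
\begin{equation*}
\PP(Y_{t+1}=0|\mathcal{F}_{t-1})=\EE\big[\exp(-e^{W_{t+1}^\star})\big|\mathcal{F}_{t-1}\big]\geq\varepsilon:=\tfrac12\exp\big(-e^{\beta+|\gs|}\big).
\end{equation*}
Taking $t=1,3,5,\dots$, we get $\PP(\tau_0>2j)\leq(1-\varepsilon)^j$ for all $j\geq0$, and thus $\EE[\tau_0]<\infty$.

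The variance of a Poisson law equals its mean, so \eqref{eq:dev} gives $\EE[d(Y_t,W_t^\star)|\mathcal{F}_{t-1}]\leq1$. Since $\{\tau_0\geq t\}\in\mathcal{F}_{t-1}$, the expectation in the statement is at most $\sum_{t\geq1}\PP(\tau_0\geq t)=\EE[\tau_0]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Fix $\gamma$ and run Model \eqref{eq:model} with parameter $\gamma$ from the initial value $\beta-\gamma$. By successive conditioning, $(Y_1,\dots,Y_{\tau_0})$ then equals a given block $b$ with probability $p_\gamma(b)$. Applied to this process, Lemma \ref{lem:zero} shows that $\sum_bp_\gamma(b)=1$ and $\sum_bp_\gamma(b)D_\gamma(b)<\infty$. In particular, $\mathcal{D}(\gs)<\infty$.

Let us return to the observed process. By \eqref{eq:reset}, $W_t^\star$ equals $\beta-\gs$ after each zero. Since $\{\tau_0=s\}\in\mathcal{F}_s$, successive conditioning gives, for all blocks $b_1,\dots,b_k$,
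\begin{equation*}
\PP(\tau_0=s,\,B_1=b_1,\dots,B_k=b_k)=\PP(\tau_0=s)\prod_{i=1}^kp_{\gs}(b_i).
\end{equation*}
As $\tau_0$ is almost surely finite, the sum of these probabilities over $s$ is $\prod_{i=1}^kp_{\gs}(b_i)$. A further sum over $b_1,\dots,b_k$ shows that $\PP(\tau_k<\infty)=1$. The blocks are thus well defined and i.i.d.\ with law $p_{\gs}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ident}}

This is Gibbs' inequality. Let $r(b)=p_\gamma(b)/p_{\gs}(b)$. Since $D_\gamma+\log p_\gamma=D_{\gs}+\log p_{\gs}$,
\begin{equation*}
D_\gamma=D_{\gs}+(1-r)+(r-1-\log r).
\end{equation*}
By Proposition \ref{prop:iid}, the first two terms on the right are integrable under $p_{\gs}$, with means $\mathcal{D}(\gs)$ and $0$. The third one is nonnegative and vanishes only where $r=1$. It is positive at the block $b=(0)$, because $p_\gamma((0))=\exp(-e^{\beta-\gamma})$ is strictly increasing in $\gamma$. Hence $\mathcal{D}(\gamma)>\mathcal{D}(\gs)$. \qed

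\subsection{Proof of Proposition \ref{prop:limit}}

Let $N_k(b)$ be the number of occurrences of $b$ among $B_1,\dots,B_k$. By Proposition \ref{prop:iid} and the strong law of large numbers, almost surely all the $\tau_k$ are finite and, as $k\to\infty$,
\begin{equation}\label{eq:slln}
\frac{N_k(b)}{k}\to p_{\gs}(b)\ \text{ for all }b\in\mathcal{B},
\qquad\frac1k\sum_{i=1}^{k+1}D_{\gs}(B_i)\to\mathcal{D}(\gs).
\end{equation}
We fix such an outcome; the rest of the proof is deterministic.

For $n\geq\tau_1$, define $k=k(n)$ by $\tau_k\leq n<\tau_{k+1}$, so that $k\to\infty$ with $n$. Since $d\geq0$, we have $\Delta_{\tau_k}\leq\Delta_n\leq\Delta_{\tau_{k+1}}$. Together with \eqref{eq:split} and the definition of $\hg$, this gives
\begin{equation}\label{eq:key}
\sum_{b\in\mathcal{B}}N_k(b)\,D_{\hg}(b)\leq\Delta_n(\hg)\leq\Delta_n(\gs)\leq\Delta_{\tau_0}(\gs)+\sum_{i=1}^{k+1}D_{\gs}(B_i).
\end{equation}
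Divide by $k$ and let $n\to\infty$ along a subsequence on which $\hg\to\gamma$. As $\Delta_{\tau_0}(\gs)$ is a fixed finite number, the right-hand side tends to $\mathcal{D}(\gs)$ by \eqref{eq:slln}. On the left-hand side, the term indexed by $b$ is nonnegative and tends to $p_{\gs}(b)D_\gamma(b)$, by \eqref{eq:slln} and continuity. Fatou's lemma for series yields $\mathcal{D}(\gamma)\leq\mathcal{D}(\gs)$. \qed

\section*{Appendix}

\subsection*{Compactness can be dropped}

Theorem \ref{theo:main} also holds for $\Gamma=\mathbb{R}$. For the block $b=(1,0)$,
\begin{equation*}
D_\gamma(b)\geq d(1,\beta-\gamma)=e^{\beta-\gamma}-(\beta-\gamma)-1\to\infty\quad\text{as }|\gamma|\to\infty.
\end{equation*}
Hence $\Delta_n$ attains its minimum on $\mathbb{R}$ once this block has occurred among the $B_i$, which almost surely happens. Keeping only this block in \eqref{eq:key} and using \eqref{eq:slln}, we see that $D_{\hg}(b)$, and therefore $\hg$, remains bounded. Compactness was used for nothing else.

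\subsection*{The normalized log-likelihood may diverge}

We show that, if $\gamma<0<\gs$, then for any initial law
\begin{equation}\label{eq:diverge}
\frac{L_n(\gs)-L_n(\gamma)}{n}\to+\infty\quad\text{almost surely.}
\end{equation}
Thus $L_n/n$ cannot converge in probability to a finite limit at both points. In particular, the uniform convergence stated in Proposition 3 of \cite{glos} fails for $\Gamma=\{-1,1\}$ and $\gs=1$.

Let us first check that $\mathcal{D}(\gamma)=\infty$. For $y\geq1$, let $A_y$ be the set of blocks with $y_1=y$ and $y_2,y_3,y_4\geq1$. Since $\gs>0$, the true recursion stays at or above $\beta-\gs$, so that
\begin{equation*}
p_{\gs}(A_y)\geq c^3\,h(y,\beta-\gs),\quad\text{where }c=1-\exp(-e^{\beta-\gs})>0.
\end{equation*}
The logarithm of this lower bound is equivalent to $-y\log y$ as $y\to\infty$. For the recursion with parameter $\gamma$, put $a=\beta-\gamma$, $\kappa=|\gamma|e^{-a}$ and $v_j=a-w_j$. Then $v_1=0$ and $v_{j+1}=\kappa y_je^{v_j}$, whence $v_4\geq\kappa\exp(\kappa e^{\kappa y})$ on $A_y$. For large $y$ and all $b\in A_y$, it follows that
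\begin{equation*}
D_\gamma(b)\geq d(y_4,w_4)\geq y_4(-w_4-1)\geq\kappa\exp(\kappa e^{\kappa y})-a-1.
\end{equation*}
The product of the two lower bounds is at most $\mathcal{D}(\gamma)$ and tends to infinity with $y$. Hence $\mathcal{D}(\gamma)=\infty$.

With $k=k(n)$ as above, \eqref{eq:split} gives
\begin{equation*}
L_n(\gs)-L_n(\gamma)=\Delta_n(\gamma)-\Delta_n(\gs)\geq\sum_{i=1}^kD_\gamma(B_i)-\Delta_{\tau_0}(\gs)-\sum_{i=1}^{k+1}D_{\gs}(B_i).
\end{equation*}
By the strong law of large numbers for nonnegative variables, the right-hand side divided by $k$ tends to $+\infty$ almost surely. Moreover, $n/k\leq\tau_{k+1}/k$, which converges almost surely to the mean length of a block. This mean is finite by Lemma \ref{lem:zero}, and \eqref{eq:diverge} follows.

\end{document}
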